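\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{{\intercal}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\be}{\bar\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ath}{\operatorname{artanh}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\QED}{\hfill$\blacksquare$}

\title{\bf A Sharp Local Threshold for Privacy-Preserving Community Detection in Distributed Multi-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many machines are needed to detect two communities in a sparse multi-layer stochastic block model on $n$ nodes, when each machine keeps its own layers and all communication is $\epsilon$-edge differentially private. The answer changes abruptly when the data of a \emph{single} machine cross the Kesten--Stigum threshold. Above it, one round and $\min\{\epsilon,1\}^{-2}\operatorname{polylog} n$ machines suffice. Below it, every $r$-round protocol needs $\min\{\epsilon,1\}^{-2}(ne^{-\epsilon})^{1/r}n^{-o(1)}$ machines to beat random guessing, whatever its mechanisms, message lengths and computing power. We match this bound for one and two rounds at budgets up to $\log n$, and for every fixed $r$ when $\epsilon=o(\log n)$. In particular, below the threshold randomized response is optimal among all one-round protocols up to a factor $n^{o(1)}$. The lower bound rests on a transport inequality for the posterior of the block model that holds in the whole subcritical phase.
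\end{abstract}

\section{Introduction}

The layers of a multi-layer network often belong to different parties who cannot disclose their edges. Each party may have too little data to find the communities, and the purpose of a federation is to add up these weak signals. \citet{guo} formulated this task for $m$ machines under edge differential privacy (edge-DP). Their algorithm \texttt{ppDSC} applies randomized response (RR), computes debiased local eigenspaces, and averages them after one round of communication.

Their guarantee requires every machine to have a strong signal of its own. By analogy with distributed regression, they describe such a local condition as inherent in one-round algorithms, and they ask whether more rounds would relax it. They also optimize the flipping probabilities, but only within RR and only for an upper bound. Two problems therefore remain. Is a local condition really forced, and if so, which one? When it fails, what can any private protocol achieve?

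We answer both for two communities and layers of bounded average degree. Let $\lambda$ be the Kesten--Stigum (KS) ratio of the data on one machine, and let $\be=\min\{\epsilon,1\}$. Up to a factor $n^{o(1)}$, the number of machines needed with $r$ rounds is
\begin{equation}\label{mstar}
m^*=\begin{cases}\be^{-2}\,(ne^{-\epsilon})^{1/r},&\lambda<1,\\ \be^{-2},&\lambda>1.\end{cases}
\end{equation}
Necessity holds for every fixed $r$ and all $n^{-1/3}\le\epsilon\le\log n$. Sufficiency holds in the same range, except that for $\lambda<1$ and $r\ge3$ we need $\epsilon=o(\log n)$.

Our contributions are as follows. First, we locate the local condition exactly. For fixed $\epsilon$ and one round, the number of machines jumps from polylogarithmic to $n^{1-o(1)}$ as $\lambda$ decreases through $1$. The jump is caused by privacy. If the layers may be pooled, their KS ratios add, and nothing happens when an individual $\lambda$ crosses $1$.

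Second, the lower bound covers all protocols. A machine may compute any function of its entire network and may reuse its data in every round. The bound shows that RR has the optimal exponent for one round, and it quantifies the gain from each further round.

Third, we prove a transport inequality for the posterior of the labels that holds for every $\lambda<1$. It limits how far additional information can move the posterior, even if that information depends on the network itself. This is what allows the lower bound to reach the exact threshold.

\subsection{Related work}

For one layer, the KS threshold was established by \citet{mns15,mns18} and \citet{mas}. Sparse multi-layer versions are due to \citet{cns} and \citet{ghl}. \citet{ll} and \citet{lzz} treat a growing number of layers. These works have no privacy constraint.

Private recovery from a single network was studied by \citet{hehir}, \citet{seif} and \citet{chen23}. Recently, \citet{css} obtained polynomial-time edge-private weak recovery everywhere above the KS threshold, for every fixed $\epsilon$. Our supercritical mechanism is a form of their Gaussian smoothing and density flattening. Our main result concerns the other side of the threshold. There a single network is useless even without privacy, and the issue is how much information a private release can contribute to a federation.

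Lower bounds for interactive private estimation include \citet{dr}, and \citet{lcxz} give minimax rates for federated private PCA. \citet{jmr} separate successive numbers of rounds for sequentially interactive protocols, and \citet{acst} show that interaction helps in structured mean estimation. We use the product form of transcripts, as do \citet{bgmnw} and \citet{dr}. Geometric growth of information across rounds appears in the query lower bounds of \citet{ser}. The additional difficulty here is that privacy protects one edge, whereas a message may depend on order $n$ edges.

Our analysis of the posterior follows the strategy of \citet{ems}, who approximate the drift of stochastic localization by a Lipschitz map. Related methods now give strong results for the dense Sherrington--Kirkpatrick model \citep{dlss,dhmr}. On sparse graphs, \citet{lmrw} prove modified log-Sobolev inequalities up to a constant fraction of the KS inverse temperature. We also use the derivation of belief propagation from small correlations \citep{cp}, the Bethe Hessian \citep{skz}, self-avoiding paths \citep{mas,hs}, and the coupling proof of transport inequalities \citep{dgw}.

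\subsection{Notation}

We write $u\cdot v$ for the inner product, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Mutual information $I$ and relative entropy $\KL$ are in nats. $\mathcal L$ denotes a law and $\mathcal W_2$ the quadratic Wasserstein distance. Paths are self-avoiding and may have length zero. For edge weights $w$ and a path $P$, put $w^P=\prod_{e\in P}w_e$. Constants $c,C$ and all $o(1)$ terms depend only on the fixed quantities $s,c_0,r,\delta$ below, and $n$ is large. ``With high probability'' means with probability $1-o(1)$.

\subsection{Organization}

Section \ref{sec:problem} defines the model and the protocols. Section \ref{sec:alg} gives four private protocols. Section \ref{sec:theory} states the results, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Problem formulation}\label{sec:problem}

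\subsection{The model for distributed layers}

The label vector $\sigma$ is uniform on $\{\pm1\}^n$. Given $\sigma$, the symmetric adjacency matrices $A_1,\dots,A_{ms}$ have zero diagonals and independent entries
\[
A_{l,ij}\sim\mathrm{Bernoulli}(P_{l,ij}),\qquad P_{l,ij}=\frac{d_l}{n}(1+\theta_l\sigma_i\sigma_j),\qquad i<j .
\]
The parameters are public, and the $\theta_l$ may have different signs. Machine $k$ holds $G^k=(A_l)_{l\in S_k}$, where $S_1,\dots,S_m$ are disjoint sets of size $s$. Its \emph{local KS ratio} is
\[
\lambda_k=\sum_{l\in S_k}d_l\theta_l^2 .
\]
The misclassification rate of $\hat\sigma\in\{\pm1\}^n$ is $\err(\hat\sigma)=(1-|\hat\sigma\cdot\sigma|/n)/2$. An estimator is \emph{consistent} if $\err\to0$ in probability, and \emph{trivial} if $\err\to1/2$ in probability. The next two assumptions hold throughout.

\begin{assumption}[Sparsity]
The number $s$ is fixed. For a constant $c_0\in(0,1/2)$ and all $l$, we have $c_0\le d_l\le1/c_0$ and $c_0\le|\theta_l|\le1-c_0$.
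\end{assumption}

\begin{assumption}[Budget]
$n^{-1/3}\le\epsilon\le\log n$.
\end{assumption}

When discussing one machine we drop $k$. The vector $G_{ij}=(A_{l,ij})_l\in\{0,1\}^s$ has law $P_+$ or $P_-$ according to the sign of $\sigma_i\sigma_j$. Put
\[
Q=\frac{P_++P_-}2,\qquad w_{ij}=\frac{P_+-P_-}{P_++P_-}(G_{ij}),\qquad \partial i=\{j:G_{ij}\neq0\}.
\]
Relative to the product of the laws $Q$, the likelihood of a labeling $v$ is
\[
L_v(G)=\prod_{i<j}(1+w_{ij}v_iv_j).
\]
An edge in layer $l$ alone has $Q$-probability $d_l/n+O(n^{-2})$ and gives $w_{ij}=\theta_l+O(1/n)$. Edges in several layers have probability $O(n^{-2})$. If $G_{ij}=0$, then $w_{ij}$ equals a fixed number $w_0=O(1/n)$. Hence, for a constant $\theta_*<1$,
\begin{equation}\label{wfacts}
|w_{ij}|\le\theta_*,\qquad \E_Qw_{ij}=0,\qquad \lambda':=n\,\E_Qw_{ij}^2=\lambda+O(1/n).
\end{equation}

\subsection{Differential privacy and interactive protocols}

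An $r$-round protocol starts with public randomness $T_0$. In round $t$, the machines simultaneously publish messages $T_t=(T_{1,t},\dots,T_{m,t})$. The message $T_{k,t}$ is any measurable function of $G^k$, the past $T_{<t}$, and a private random seed that machine $k$ keeps across rounds. The estimator is computed from the transcript $T=T_{\le r}$.

\begin{definition}[Edge-DP]
A protocol is $\epsilon$-edge-DP if changing one edge of one layer changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.
\end{definition}

Grouping the conditional densities of the messages by machine gives
\begin{equation}\label{product}
p(T\mid G^1,\dots,G^m)=\prod_{k=1}^mq_k(T\mid G^k).
\end{equation}
The factor $q_k$ does not involve the last-round messages of the other machines. Privacy says that changing one edge of $G^k$ changes $q_k$ by a factor of at most $e^\epsilon$, almost surely.

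\section{Privacy-preserving protocols}\label{sec:alg}

\subsection{Protocols without a local condition}

In Protocols 1--3 each machine uses one of its layers, written $A$, with parameters $d,\theta$. The matrix
\[
\tilde A=(d\theta)^{-1}\{A-(d/n)(\one\one^\T-I)\}
\]
has conditional mean $(\sigma\sigma^\T-I)/n$. To \emph{standardize} an unbiased estimate of a linear function of $A$ means to shift and rescale it into an unbiased estimate of the same function of $\tilde A$. The map $\operatorname{clip}$ truncates each coordinate to $[-1,1]$. Groups of machines have equal size, and leftover machines are unused.

\paragraph{Protocol 1 (randomized response, one round).} Each machine flips each entry $A_{ij}$, $i<j$, with probability $1/(1+e^\epsilon)$. The server debiases as in \citet{guo}, standardizes and averages. It outputs the signs of a leading eigenvector.

\paragraph{Protocol 2 (cell counts, two rounds).} If $e^\epsilon<\log n$, run Protocol 3 with $r=2$. Otherwise let $h=\lfloor\min\{e^\epsilon,n/2\}\rfloor$. Fix $h$ disjoint cells of $b=\lfloor n/(2h)\rfloor$ nodes each, and let $J$ be the set of remaining nodes. Form four groups of machines.
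\begin{enumerate}
\item Each machine in groups $1,2,3$ releases the number of edges from each $i\in J$ to each cell, plus independent integer noise with $\PP(z)\propto e^{-\epsilon|z|}$. The standardized group averages are $M_1,M_2,M_3\in\mathbb R^{J\times h}$.
\item Let $u$ be the sign vector of a leading left singular vector of $M_1^\T M_2$. The server sets $v=\operatorname{clip}(\kappa M_3u)$ on $J$ and $v=0$ elsewhere, where $\kappa=\min\{\sqrt m/\log n,\frac12\sqrt{n/h}\}$.
\item Each machine in group $4$ releases $Av$ plus independent Laplace noise of scale $2/\epsilon$. The server outputs the signs of the standardized average.
\end{enumerate}

\paragraph{Protocol 3 (power iteration, $r$ rounds).} For $i\ne i'$, let $A^{[2]}_{ii'}$ count the nodes whose neighborhood in $A$ is exactly $\{i,i'\}$, and put $A^{[2]}_{ii}=0$. Form $r$ groups and draw $v_0$ uniformly from $\{\pm1\}^n$. In round $t$, each machine in group $t$ releases $A^{[2]}v_{t-1}$ plus independent Laplace noise of scale $4/\epsilon$. Let $v_t$ be $n^{1/(2r)}$ times the average, clipped if $t<r$. The server sorts the coordinates of $v_r$ and splits them at the largest gap.

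This is a noisy power method \citep{hp} applied to a truncation of the debiased square of \citet{ll}. It needs no knowledge of the parameters or their signs.

\subsection{A protocol above the local threshold}

\paragraph{Protocol 4 (one round).} Let $\eta=(\log n)^{-C_1}$ and $a=c_1\be$, for a large constant $C_1$ and a small constant $c_1$. Each machine releases one vector $y\in\mathbb R^n$ with density proportional to
\[
e^{-\|y\|^2/2}Z(y)^a,\qquad Z(y)=2^{-n}\sum_{v\in\{\pm1\}^n}L_v(G)\,e^{\eta\, y\cdot v/10}.
\]
Let $\bar y_k$ be the projection of the $k$th vector onto $\one^\perp$, scaled to unit length. The server outputs the signs of a leading eigenvector of $\sum_k\bar y_k\bar y_k^\T$.

\begin{theorem}\label{thm:privacy}
Protocols 1--4 are $\epsilon$-edge-DP.
\end{theorem}

\section{Theoretical analysis}\label{sec:theory}

A machine is \emph{subcritical} if $\lambda_k\le1-c_0$, and \emph{supercritical} if $\lambda_k\ge1+c_0$. The constant $c_0$ can be arbitrarily small. We first state the property of a subcritical machine on which the lower bound depends.

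\begin{theorem}[Transport inequality]\label{thm:transport}
Let $G$ be the data of a subcritical machine. Fix $\delta\in(0,1/4)$ and put $X=\sigma+n^{\delta/2}g$, where $g$ is a standard Gaussian vector independent of everything else. Then
\[
\E\big\|\E[XX^\T\mid G]\big\|\le n^{\delta+o(1)}.
\]
Moreover, uniformly over all random elements $W$, which may depend on both $\sigma$ and $G$,
\[
\E\,\mathcal W_2^2\big(\mathcal L(X\mid G,W),\,\mathcal L(X\mid G)\big)\le n^{\delta+o(1)}\{1+I(\sigma;W\mid G)\}.
\]
\end{theorem}

\begin{remark}
The impossibility of weak recovery says only that the posterior covariance has norm $o(n)$. A second-moment bound on the overlap improves this to about $\sqrt n$. Since $\delta$ is arbitrary, Theorem \ref{thm:transport} gives $n^{o(1)}$, which is the precision needed for the exponents in \eqref{mstar}.
\end{remark}

The following theorem is our main result.

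\begin{theorem}[Lower bound for all protocols]\label{thm:lower}
Fix $r$ and suppose that all machines are subcritical. Every $r$-round $\epsilon$-edge-DP protocol satisfies
\[
I(\sigma;T)\le n^{o(1)}\,e^\epsilon\sum_{t=1}^r(m\be^2)^t .
\]
Without any condition on the $\lambda_k$, it satisfies $I(\sigma;T)\le n^{1+o(1)}m\be^2$.
\end{theorem}

\begin{theorem}[Upper bounds without a local condition]\label{thm:upper}
For any values of the $\lambda_k$:
\begin{enumerate}
\item[(a)] Protocol 1 is consistent if $m\be^2\ge ne^{-\epsilon}\log^2n$.
\item[(b)] Protocol 2 is consistent if $m\be^2\ge(ne^{-\epsilon})^{1/2}\log^4n$.
\item[(c)] Protocol 3 is consistent if $m\be^2\ge n^{1/r}\log^2n$.
\end{enumerate}
In (b) and (c), $\err=0$ with high probability.
\end{theorem}

\begin{theorem}[Upper bound above the local threshold]\label{thm:super}
If all machines are supercritical and $m\be^2\ge(\log n)^{4C_1+2}$, then Protocol 4 is consistent.
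\end{theorem}

\begin{corollary}[Sharp local threshold]\label{cor}
Fix $r$ and $\delta>0$. Suppose that the machines are all subcritical or all supercritical, and define $m^*$ by the corresponding line of \eqref{mstar}.
\begin{enumerate}
\item[(a)] If $m\le n^{-\delta}m^*$, every estimator based on an $r$-round $\epsilon$-edge-DP protocol is trivial.
\item[(b)] If $m\ge n^\delta m^*$, some such estimator is consistent, provided that the machines are supercritical, or $r\le2$, or $\epsilon=o(\log n)$.
\end{enumerate}
\end{corollary}

\begin{remark}[The local condition]
\citet{guo} allow budgets $\epsilon\le\alpha\log n$ with $\alpha<1$. In this range, subcritical machines must number at least $n^{(1-\alpha)/r-o(1)}$. For federations of size $n^{o(1)}$ a local condition is therefore necessary, as they suggested, and no fixed number of rounds removes it. The correct condition is $\lambda_k>1$. It is weaker than the sufficient condition for \texttt{ppDSC}, which for fixed $s$ requires at least logarithmic degree.
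\end{remark}

\begin{remark}[Optimality of randomized response]
For $m=r=1$, Theorem \ref{thm:lower} says that any private release of a subcritical network carries at most $n^{o(1)}\be^2e^\epsilon$ nats about the $n$ labels. By Theorem \ref{thm:upper}(a), no local processing can reduce the number of machines used by RR by more than a factor $n^{o(1)}$. For supercritical machines and fixed $\epsilon$, Protocol 4 replaces this nearly linear number by a polylogarithmic one.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under edge privacy, the KS threshold of the individual machine decides whether a federation needs polylogarithmically or polynomially many members. Below the threshold and for a fixed budget, $r$ rounds need $n^{1/r+o(1)}$ machines.

One range is not settled. For subcritical machines with $r\ge3$ and $\epsilon\asymp\log n$, our lower bound is $(ne^{-\epsilon})^{1/r}$ and our upper bound is $\min\{n^{1/r},(ne^{-\epsilon})^{1/2}\}$, up to factors $n^{o(1)}$. We have not treated approximate DP or more than two communities. Protocols 1--3 run in polynomial time, and we make no such claim for Protocol 4.

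\appendix
\section*{Appendix}

Appendix \ref{app:proofs} proves the results in the order stated. Appendix \ref{app:aux} contains a counting lemma and the standard tools that we cite.

\section{Main proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:privacy}}

Each machine speaks at most once, so it suffices to check its message for a fixed past. Protocol 1 is standard. In Protocol 2, one edge changes at most one count, by one, and it changes $Av$ by at most $2$ in $\ell_1$. In Protocol 3, one edge changes the neighborhoods of two nodes. Each of them creates or removes at most one pair $\{i,i'\}$, so $A^{[2]}v$ changes by at most $4$ in $\ell_1$. In Protocol 4, one edge changes $\log Z(y)$ by at most $C$, uniformly in $y$, by \eqref{wfacts}. The normalized density changes by a factor of at most $e^{2Ca}\le e^\epsilon$. \QED

\subsection{Proof of Theorem \ref{thm:transport}}

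Let $\gamma=n^{-\delta}$ and $Y_t=t\sigma+B_t$, with $B$ an independent Brownian motion. We may take $X=Y_\gamma/\gamma$. Let $\mu(y)$ be the mean of the measure proportional to $L_v(G)e^{y\cdot v}$, so that $\mu(Y_t)=\E[\sigma\mid G,Y_t]$. Steps 1--4 construct an odd, $n^{o(1)}$-Lipschitz map $\hat\mu$, depending only on $G$, such that
\begin{equation}\label{goal}
\int_0^\gamma\E\|\mu(Y_t)-\hat\mu(Y_t)\|^2\,dt\le n^{o(1)} .
\end{equation}
Step 5 deduces the theorem.

\paragraph{Step 1: an approximate inverse of the Bethe Hessian.} Let $\ell=\lceil\log^2n\rceil$ and define
\[
(Hv)_i=v_i-\sum_{j\ne i}\frac{w_{ij}(v_j-w_{ij}v_i)}{1-w_{ij}^2},\qquad K_{ij}=\sum_{P:\,i\to j,\ |P|\le\ell}w^P .
\]
The paths lie in the complete graph. Put $x_{ij}=w_{ij}\sigma_i\sigma_j$ and $z_{ij}=x_{ij}/(1+x_{ij})$.

The products of $w$ and of $x$ along a closed walk agree. Since $\lambda'\le1-c_0/2$, Lemma \ref{lem:count} gives $\E\operatorname{tr}K^q\le n(\log n)^{C_q}$ for every fixed even $q$. By Markov's inequality and a Chernoff bound on degrees, there is $\Lambda=n^{o(1)}$, with $\Lambda\ge\log^2n$, such that the event
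\[
\mathcal G=\big\{\|K\|\le\Lambda,\ \ 1+\max_i|\partial i|\le\Lambda\big\}
\]
fails with probability smaller than any fixed power of $1/n$.

We next show that
\begin{equation}\label{inverse}
\E\|(I-KH)\sigma\|^2\le(\log n)^C .
\end{equation}
We have $(H\sigma)_i=\sigma_i(1-\sum_{j\ne i}z_{ij})$. Hence, for a node $o$,
\[
\sigma_o(KH\sigma)_o=\sum_Px^P\Big(1-\sum_{j\ne i}z_{ij}\Big),
\]
where $P$ starts at $o$, has at most $\ell$ edges, and ends at $i$. Write a nontrivial such path as $P'$ followed by an edge $e$. Three terms correspond to it: its own term $x^{P'}x_e$, the extension term $-x^{P'}z_e$ of $P'$, and its backtracking term $-x^{P'}x_ez_e$. Their sum is zero.

What remains is the constant $1$ and the terms $-x^Pz_{ij}$ for which $P\cup\{ij\}$ contains a cycle or has $\ell+1$ edges. Square the sum of these terms and sum over $o$. Each product comes from a connected union of four paths that contains a cycle or has more than $\ell$ edges. Lemma \ref{lem:count} bounds the total by $(\log n)^C\{1+n(\lambda')^\ell\}$, which proves \eqref{inverse}.

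\paragraph{Step 2: the posterior around one node.} Fix $t\in(0,\gamma]$ and write $y=Y_t$ and $\mu=\mu(y)$. The \emph{cavity data} at $i$ consist of $y_{-i}$ and the pairs of $G$ not containing $i$. Let $\langle\cdot\rangle_i$ average over independent samples $v,v'$ from the posterior of $\sigma_{-i}$ given these data. Let $\mu^i$ and $C^i$ be the mean and covariance of this posterior. By Lemma \ref{lem:channel}(ii),
\begin{equation}\label{pin}
\varphi(t):=\frac1n+\frac{\E\|C^1\|_F^2}{n^2}\qquad\text{satisfies}\qquad\int_0^\gamma\varphi(t)\,dt\le\frac2n .
\end{equation}
The \emph{star law} at $i$ is the law on $(v_i,v_{\partial i})$ proportional to
\[
\frac{e^{y_iv_i}}{2\cosh y_i}\prod_{j\in\partial i}(1+w_{ij}v_iv_j)\,\frac{1+\mu^i_jv_j}2 .
\]
Let $\beta_i$ be its total variation distance from the corresponding marginal of the posterior given $(G,y)$. We claim that
\begin{equation}\label{star}
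\E\beta_i^2\le C\varphi(t).
\end{equation}

The exact marginal differs in two ways. It uses the joint cavity law in place of the product of its marginals, and it includes the factor $\Pi=\prod_{j\notin\partial i\cup\{i\}}(1+w_0v_iv_j)$. This factor satisfies
\begin{equation}\label{Pi}
c\le\Pi\le C,\qquad|\Pi-1|\le C\Big(\Big|\sum_{j\ne i}v_j\Big|+|\partial i|+1\Big)\Big/n .
\end{equation}
The normalizing constant of the star law is at least $(1-\theta_*)^{|\partial i|}$. Put $\bar v=v-\mu^i$ and $\bar v^S=\prod_{j\in S}\bar v_j$. Expand the indicator of each value of $v_{\partial i}$ in these products. The terms with $|S|=1$ have mean zero, so
\[
\beta_i^2\le C^{1+|\partial i|}\Big\{\sum_{S\subseteq\partial i,\,|S|\ge2}\langle\bar v^S\rangle_i^2+n^{-2}\Big\langle1+\Big(\sum_{j\neq i}v_j\Big)^2\Big\rangle_i\Big\}.
\]
Given $\sigma$ and the cavity data, the events $j\in\partial i$ are independent, with probabilities at most $C/n$. Unconditionally a posterior sample is uniform, so the last term contributes $O(1/n)$. For the first term, let $\bar R=\bar v\cdot\bar v'/n\in[-4,4]$. Its conditional expectation is at most
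\[
C\sum_{|S|\ge2}(C/n)^{|S|}\langle\bar v^S\rangle_i^2\le C\sum_{q\ge2}\frac{C^q}{q!}\langle\bar R^q\rangle_i\le C\langle\bar R^2\rangle_i=\frac{C\|C^i\|_F^2}{n^2}.
\]
This proves \eqref{star}.

\paragraph{Step 3: few posterior means are large.} We show that, for a sufficiently large fixed integer $p\ge2/\delta$,
\begin{equation}\label{small}
\E|\mu_1|^p\le C_p\,\varphi(t).
\end{equation}
In this step $C$ does not depend on $p$. Put $M_q=(n-1)^{-1}\sum_{j\ne1}|\mu^1_j|^q$.

We first bound $M_1$. Let $Z$ be the likelihood ratio of the cavity data with respect to the reference law with independent $Q$-pairs and $y\sim N(0,tI)$. Let $\E_0$ denote expectation under that law. For a set $\mathcal B$ of pairs $(v,v')$,
\[
\E\langle1_{\mathcal B}\rangle_1=\E_0\big[Z\langle1_{\mathcal B}\rangle_1\big]\le\big(\E_0[Z^2\langle1_{\mathcal B}\rangle_1]\big)^{1/2}\le\Big(\E_{v,v'}\big[1_{\mathcal B}\,e^{t\,v\cdot v'+\lambda'(v\cdot v')^2/(2n)}\big]\Big)^{1/2}.
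\]
In the last expression $v,v'$ are independent and uniform, so $\PP(v\cdot v'=u)\le e^{-u^2/(2n)}$. Since $\lambda'\le1-c_0/2$, the bound is at most $\sqrt n\,e^{-\gamma^2n/2}$ for $\mathcal B=\{|v\cdot v'|>C\gamma n\}$. Now $M_1^2\le M_2=\langle v\cdot v'\rangle_1/(n-1)$, and therefore
\begin{equation}\label{M1}
\E M_1^p\le(C\gamma)^{p/2}+\sqrt n\,e^{-\gamma^2n/2}\le C_p/n .
\end{equation}

The mean of $v_1$ under the star law is $\tanh\{y_1+\sum_{j\in\partial1}\ath(w_{1j}\mu^1_j)\}$. Subadditivity of $\tanh$ on $[0,\infty)$ gives
\[
|\mu_1|\le\theta_*F+|y_1|+2\beta_1,\qquad F=\sum_{j\in\partial1}|\mu^1_j| .
\]
Expand $F^p$ and average over $\partial1$. A partition of the $p$ indices into blocks of sizes $p_1,p_2,\dots$ contributes at most $\prod_a(CM_{p_a})$. If there are at least two blocks, then $\prod_aM_{p_a}\le M_1M_{p-1}$ by log-convexity of moments. By Young's inequality,
\[
\E F^p\le C\,\E M_p+C_p\E\big[M_1M_p^{1-1/p}\big]\le2C\,\E M_p+C_p'\,\E M_1^p .
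\]
Using $(a+b)^p\le2a^p+C_pb^p$, the bound $\E|y_1|^p\le C_p/n$, \eqref{star} and \eqref{M1}, we get
\begin{equation}\label{rec}
\E|\mu_1|^p\le C\theta_*^p\,\E|\mu^1_2|^p+C_p\varphi(t).
\end{equation}

Given the cavity data, node $1$ is isolated with probability at least $c$. On that event the posterior of $\sigma_{-1}$ is the cavity posterior reweighted by an average of $\Pi$ over $v_1$. So \eqref{Pi} gives $\E[(\mu_2-\mu^1_2)^2;\,\partial1=\emptyset]\le C/n$. Consequently
\[
c\,\E|\mu^1_2|^p\le2\E|\mu_2|^p+C_p/n=2\E|\mu_1|^p+C_p/n .
\]
Insert this into \eqref{rec} and take $p$ so large that $2C\theta_*^p/c\le1/2$. This proves \eqref{small}.

\paragraph{Step 4: a Lipschitz approximation of the posterior mean.} Consider the two-spin law proportional to $(1+uv_1)(1+u'v_2)(1+wv_1v_2)$. Its means are
\[
a=\frac{u+wu'}{1+wuu'},\qquad b=\frac{u'+wu}{1+wuu'} .
\]
This is the mean map of a minimal exponential family. It is thus an odd diffeomorphism of $(-1,1)^2$, and its inverse is jointly smooth in $(w,a,b)$. Linearizing at zero gives
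\[
\ath(wu')=\frac{w(b-wa)}{1-w^2}+\psi_w(a,b),
\]
where $\psi_w$ is odd and $\|\nabla\psi_w(a,b)\|\le C(a^2+b^2)$ for $|a|,|b|\le1/2$ and $|w|\le\theta_*$. Each pair $(v_i,v_j)$ in the star law has this form, with $u'=\mu^i_j$. Hence the star means $\nu_j$ satisfy exactly
\begin{equation}\label{tap}
\ath\nu_i=y_i+\sum_{j\in\partial i}\Big\{\frac{w_{ij}(\nu_j-w_{ij}\nu_i)}{1-w_{ij}^2}+\psi_{w_{ij}}(\nu_i,\nu_j)\Big\}.
\end{equation}

Let $\tau=\Lambda^{-2}$, and let $\tilde v$ be the truncation of $v$ to $[-\tau,\tau]^n$. Define
\[
\mathcal N_i(v)=\tilde v_i-\ath\tilde v_i+\sum_{j\in\partial i}\psi_{w_{ij}}(\tilde v_i,\tilde v_j),\qquad \rho=H\mu-y-\mathcal N(\mu).
\]
Work on $\mathcal G$. Call $i$ good if $\beta_i\le1/8$ and $|\mu_j|\le\tau$ for all $j\in\partial i\cup\{i\}$. Since $|\nu_j-\mu_j|\le2\beta_i$, equation \eqref{tap} gives, for good $i$,
\[
|\rho_i|\le C\Lambda\beta_i+C(|\one\cdot\mu|+\Lambda)/n .
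\]
The last term accounts for the non-edges in $H$. For every $i$ we have $|\rho_i|\le C\Lambda+|y_i|$. The number of nodes that are not good is at most $64\sum_i\beta_i^2+\Lambda\tau^{-p}\sum_j|\mu_j|^p$. Also $\E(\one\cdot\mu)^2\le n$ and $\E[y_i^2;|y_i|>1]\le1/n$. By \eqref{star} and \eqref{small},
\begin{equation}\label{res}
\E[\|\rho\|^2;\mathcal G]\le n^{1+o(1)}\varphi(t).
\end{equation}

On $\mathcal G$, the Jacobian of $\mathcal N$ has absolute row and column sums at most $C\Lambda\tau^2$. So $K\mathcal N$ is $\frac12$-Lipschitz. Let $\hat\mu(y)$ be the unique fixed point of $v\mapsto K\{y+\mathcal N(v)\}$. It is odd and $2\Lambda$-Lipschitz in $y$. Off $\mathcal G$, put $\hat\mu=0$. The identity
\[
\mu=K\{y+\mathcal N(\mu)\}+K\rho+(I-KH)\mu
\]
gives $\|\mu-\hat\mu(y)\|\le2\Lambda\|\rho\|+2\|(I-KH)\mu\|$ on $\mathcal G$. By Jensen's inequality, \eqref{inverse} also holds with $\mu$ in place of $\sigma$. Off $\mathcal G$ we use $\|\mu\|^2\le n$. Now \eqref{goal} follows from \eqref{res} and \eqref{pin}.

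\paragraph{Step 5: coupling.} Let $\mu^W(y)$ be the mean of $\mathcal L(\sigma\mid G,W)$ tilted by $e^{y\cdot v}$. Given $(G,W)$, solve the following equations from zero, with one independent Brownian motion:
\[
dY=\mu(Y)\,dt+dB,\qquad dY^W=\mu^W(Y^W)\,dt+dB,\qquad d\hat Y=\hat\mu(\hat Y)\,dt+dB .
\]
By Lemma \ref{lem:channel}(i), $Y_\gamma/\gamma$ has law $\mathcal L(X\mid G)$ and $Y^W_\gamma/\gamma$ has law $\mathcal L(X\mid G,W)$. After averaging over $W$, the pairs $(G,Y^W)$ and $(G,Y)$ have the same law. So \eqref{goal} applies to both. Since $e^{2\Lambda\gamma}\le2$, Gr\"onwall's inequality gives
\[
\|Y^W_\gamma-Y_\gamma\|\le2\int_0^\gamma\Big\{\|(\mu^W-\mu)(Y^W_t)\|+\|(\mu-\hat\mu)(Y^W_t)\|+\|(\mu-\hat\mu)(Y_t)\|\Big\}dt .
\]
By Cauchy--Schwarz, Lemma \ref{lem:channel}(iii) and \eqref{goal},
\[
\E\|Y^W_\gamma-Y_\gamma\|^2\le C\gamma\{I(\sigma;W\mid G)+n^{o(1)}\}.
\]
Dividing by $\gamma^2$ proves the transport inequality.

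In the same way, $\E\|Y_\gamma-\hat Y_\gamma\|^2\le\gamma n^{o(1)}$. Given $G$, the vector $\hat Y_\gamma$ is an odd function of $B$, and it is $2\sqrt\gamma$-Lipschitz for the Cameron--Martin norm. The Gaussian Poincar\'e inequality yields $\|\E[\hat Y_\gamma\hat Y_\gamma^\T\mid G]\|\le4\gamma$. Hence $\E\|\E[Y_\gamma Y_\gamma^\T\mid G]\|\le\gamma n^{o(1)}$, which is the first claim. \QED

\subsection{Proof of Theorem \ref{thm:lower}}

Put $I_t=I(\sigma;T_{\le t})$, so that $I_0=0$. The first claim follows by iterating
\begin{equation}\label{recursion}
I_t\le n^{o(1)}\,m\be^2\,(e^\epsilon+I_{t-1}).
\end{equation}
Fix $t$. A prefix of a private transcript is private, so we may use \eqref{product} with $T=T_{\le t}$. Then $q_k$ depends on $T$ only through $W_k=(T_{<t},T_{k,t})$.

We use the following truncation fact repeatedly. If $\zeta,F\ge0$, every moment of $\zeta$ is bounded uniformly in $n$, and $\E F^2\le n^C$, then
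\begin{equation}\label{trunc}
\E[\zeta F]\le n^{o(1)}\E F+n^{-2}.
\end{equation}
It applies to $\zeta=C^{1+|\partial i|}$ and to any conditional expectation of this variable. The additive errors are harmless because $\be^2\ge1/n$.

\paragraph{Step 1: what a machine learns from the others.} Let $T_{-k,u}$ be the round-$u$ messages of the machines other than $k$. Given $(G^k,T_{<u})$, the message $T_{k,u}$ is independent of $(\sigma,T_{-k,u})$. Given $(\sigma,T_{<u})$, the messages $T_{-k,u}$ are independent of $G^k$, by \eqref{product}. Therefore
\begin{equation}\label{side}
I(\sigma;W_k\mid G^k)=\sum_{u<t}I(\sigma;T_{-k,u}\mid T_{<u},G^k)\le\sum_{u<t}I(\sigma;T_{-k,u}\mid T_{<u})\le I_{t-1}.
\end{equation}

\paragraph{Step 2: reduction to one machine and one node.} Fix $i$. For $z\in[0,1]$, let $\PP_z$ be the law of the data when $\sigma_i$ is replaced by $z\sigma_i$ in the edge probabilities. Put
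\[
f_k(z)=\sum_G\PP_z(G^k=G)\,q_k(T\mid G),\qquad u_{ki}=f_k(0)/f_k(1).
\]
The transcript has density $\prod_kf_k(1)$ given $\sigma$, while the density $\prod_kf_k(0)$ does not depend on $\sigma_i$. Also $\E u_{ki}=1$, because $f_k(0)\prod_{k'\ne k}f_{k'}(1)$ is a transcript density too. Using independence of the labels and $u-1-\log u\le(1-u)^2/u$, we obtain
\[
I_t\le\sum_iI(\sigma_i;T\mid\sigma_{-i})\le-\sum_{i,k}\E\log u_{ki}\le\sum_{i,k}\E\frac{(1-u_{ki})^2}{u_{ki}} .
\]

Now fix $k$, drop it from the notation, and write $q(G)=q_k(T\mid G)$. The ratio $\PP_z(G)/\PP_1(G)$ lies between $C^{-1-|\partial i|}$ and $C^{1+|\partial i|}$. For $z=0$, its conditional mean given $(\sigma,W)$ is $u_i$. By Jensen's inequality, all moments of $u_i$ and $1/u_i$ are bounded. So \eqref{trunc} removes the denominator $u_i$.

Differentiating $f$ and integrating over $z$ gives
\[
1-u_i=\sigma_i\sum_{l\in S_k}d_l\theta_l\,\E[\omega_i\xi_{l,i}\mid\sigma,W],
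\]
where
\[
\omega_i=\int_0^1\frac{\PP_z(G)}{\PP_1(G)}dz\le C^{1+|\partial i|},\qquad\xi_{l,i}=\frac1n\sum_{j\ne i}\sigma_j\,\frac{q(G+ij)-q(G-ij)}{q(G)} .
\]
Here $G\pm ij$ sets the entry $A_{l,ij}$ to $1$ or $0$. Fix the layer and drop $l$ too. Fix $\delta\in(0,1/4)$ and let $\Lambda_\delta$ denote any quantity of size at most $n^{\delta+o(1)}$. Since $\delta$ is arbitrary, \eqref{recursion} follows once we show that
\begin{equation}\label{S}
\mathcal S:=\sum_i\E\big(\E[\omega_i\xi_i\mid\sigma,W]\big)^2\le\Lambda_\delta\,\be^2(e^\epsilon+I_{t-1}).
\end{equation}
By Theorem \ref{thm:transport} and \eqref{side}, we can couple $X$ with a vector $X'$, whose law given $(G,W)$ is $\mathcal L(X\mid G)$, so that
\begin{equation}\label{couple}
\E\|X-X'\|^2\le\Lambda_\delta(1+I_{t-1}).
\end{equation}
With $\Sigma(G)=\E[\sigma\sigma^\T\mid G]$, the same theorem gives $\E\|\Sigma(G)+n^\delta I\|\le\Lambda_\delta$.

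\paragraph{Step 3: the case $\epsilon\le1$.} By privacy, $\xi=V\sigma$ for a matrix $V=V(G,W)$ whose entries have absolute value at most $2\epsilon/n$. Thus $\|V\|_F\le2\epsilon$, and
\[
\E\|V\sigma\|^2\le\E\|VX\|^2\le2\E\|VX'\|^2+8\epsilon^2\E\|X-X'\|^2\le\Lambda_\delta\,\epsilon^2(1+I_{t-1}).
\]
Jensen's inequality and \eqref{trunc} give \eqref{S}.

Without subcriticality we still have $\|V\sigma\|^2\le4\epsilon^2n$. This proves the second claim of the theorem for $\epsilon\le1$. For $\epsilon>1$ that claim follows from $I(\sigma;T)\le n$.

\paragraph{Step 4: the case $\epsilon>1$.} The argument of Step 3 would multiply $I_{t-1}$ by a power of $e^\epsilon$. We avoid this by converting sums over absent edges into sums over present edges.

For $j\ne i$, let $R_{ij}=q(G+ij)/q(G)$ if $A_{ij}=0$. Let $R_{ij}=0$ otherwise, including when $j=i$. Define
\[
D_i=1+\frac1n\sum_jR_{ij},\qquad p^i_j=\frac{R_{ij}}{nD_i}.
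\]
These are functions of $(G,W)$. They satisfy $\|p^i\|_1\le1$ and $\|p^i\|^2\le e^\epsilon/n$. Since $R_{ij}$ is zero or a ratio of transcript densities, $\E[D_i\mid G]\le2$.

Put $c_{ij}=(1-P_{ij})/(nP_{ij})\in[c,C]$. If $A_{ij}=0$, then $\PP_1(G)/n=c_{ij}\PP_1(G+ij)$. Hence, for any function $F$, which may also depend on $(\sigma,W)$,
\begin{equation}\label{exchange}
\E\Big[D_i\sum_jp^i_jF(G,j)\,\Big|\,\sigma,W\Big]=\E\Big[\sum_{j:A_{ij}=1}c_{ij}F(G-ij,j)\,\Big|\,\sigma,W\Big].
\end{equation}

We have $\xi_i=D_i\,p^i\cdot\sigma+\xi_i'$, where $|\xi_i'|\le\{|\one\cdot\sigma|+2(1+|\partial i|)e^\epsilon\}/n$. As $e^\epsilon\le n$, the terms $\xi'_i$ contribute at most $n^{o(1)}e^\epsilon$ to $\mathcal S$. For the main term, Cauchy--Schwarz gives
\[
\big(\E[\omega_iD_i\,p^i\cdot\sigma\mid\sigma,W]\big)^2\le\E[\omega_i^2D_i\mid\sigma,W]\;\E[D_i(p^i\cdot\sigma)^2\mid\sigma,W].
\]
Since $D_i=1+D_i\sum_jp^i_j$, identity \eqref{exchange} bounds each factor by $\E[C^{1+|\partial i|}\mid\sigma,W]$. By \eqref{trunc},
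\[
\mathcal S\le n^{o(1)}(e^\epsilon+\mathcal A),\qquad\mathcal A:=\sum_i\E\big[D_i(p^i\cdot\sigma)^2\big]\le2n .
\]

It remains to bound $\mathcal A$. Define matrices $U,V$ with one row for each ordered pair $(i,j)$ such that $A_{ij}=1$. The row of $V$ is $p^i(G-ij)$. Write $c_{ij}=c'+c''\sigma_i\sigma_j$ with deterministic $c',c''$, and let $(Uv)_{ij}=c'v_j+c''v_i$. Then $(U\sigma)_{ij}=c_{ij}\sigma_j$. Both matrices are functions of $(G,W)$. On the event $\mathcal G$ from the proof of Theorem \ref{thm:transport},
\[
\|U\|^2\le C\Lambda,\qquad\|V\|_F^2\le\Lambda e^\epsilon .
\]
Apply \eqref{exchange} with $F=\sigma_j\,p^i\cdot\sigma$ and then with $F=(p^i\cdot\sigma)^2$. This gives
\begin{equation}\label{UV}
\mathcal A=\E[U\sigma\cdot V\sigma],\qquad\E\|V\sigma\|^2\le C\mathcal A .
\end{equation}

Let $\sigma'$ have law $\mathcal L(\sigma\mid G)$ given $(G,W)$. Reweighting this law by $c_{ij}(\sigma')$ produces exactly the posterior given $G-ij$. Therefore
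\[
\big|\E[(U\sigma')_{ij}(V\sigma')_{ij}\mid G,W]\big|\le C\,\big|\{\Sigma(G-ij)\,p^i(G-ij)\}_j\big| .
\]
Sum over the rows and apply \eqref{exchange} from right to left, with $F=|(\Sigma p^i)_j|$. We obtain
\begin{equation}\label{untilted}
\E\big|\E[U\sigma'\cdot V\sigma'\mid G,W]\big|\le C\sum_i\E\big[D_i\|p^i\|^2\|\Sigma(G)\|\big]\le Ce^\epsilon\,\E\|\Sigma(G)\|\le\Lambda_\delta e^\epsilon .
\end{equation}

Given $(G,W)$, the Gaussian parts of $UX\cdot VX$ and $UX'\cdot VX'$ have equal means. So the conditional mean of $U\sigma\cdot V\sigma-U\sigma'\cdot V\sigma'$ equals that of
\[
UX\cdot VX-UX'\cdot VX'=U(X-X')\cdot VX+(V^\T UX')\cdot(X-X').
\]
By \eqref{UV} and the bounds on $U$ and $V$,
\[
\E[\|VX\|^2;\mathcal G]\le C\mathcal A+\Lambda_\delta e^\epsilon,\qquad\E[\|V^\T UX'\|^2;\mathcal G]\le\Lambda_\delta e^\epsilon .
\]
The complement of $\mathcal G$ contributes $o(1)$ to $\mathcal A$, since $|U\sigma\cdot V\sigma|\le Cn^2$. Combining these bounds with \eqref{couple} and \eqref{untilted} yields
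\[
\mathcal A\le\Lambda_\delta e^\epsilon+\sqrt{\Lambda_\delta(1+I_{t-1})}\,\sqrt{\mathcal A+\Lambda_\delta e^\epsilon}.
\]
Hence $\mathcal A\le\Lambda_\delta(e^\epsilon+I_{t-1})$, and \eqref{S} follows. \QED

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{Part (a).} Condition on $\sigma$. A standardized debiased entry is bounded by $C/\be$. Its variance is at most
\[
C\{e^\epsilon/(e^\epsilon-1)^2+1/n\}\le C/(\be^2e^\epsilon).
\]
By Lemma \ref{lem:conc}(i), the average matrix differs from $(\sigma\sigma^\T-I)/n$ in norm by
\[
O_P\Big(\sqrt{\frac{n\log n}{m\be^2e^\epsilon}}+\frac{\log n}{m\be}\Big)=o_P(1).
\]
By the Davis--Kahan theorem, its leading eigenvector is within $o_P(1)$ of $\pm\sigma/\sqrt n$. Its signs are therefore consistent.

\paragraph{Part (b).} If $e^\epsilon<\log n$, the claim follows from part (c). Otherwise $h\to\infty$, $m\ge\log^4n$ and $m^2h\ge cn\log^8n$. Let $\chi\in\mathbb R^h$ list the sums of $\sigma$ over the cells. By Chebyshev's inequality, with high probability
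\[
cn\le\|\chi\|^2\le n,\qquad\|\chi\|_1\ge c\sqrt{nh}.
\]
Condition on such a $\sigma$. For $a=1,2,3$ we have $M_a=\sigma_J\chi^\T/n+N_a$. The entries of the $N_a$ are independent and centered, with variances at most $C(b/n+e^{-\epsilon})/m\le C/(mh)$.

One machine's noise in one row has an $\ell_1$ norm with a bounded exponential moment, because the degree does and $h\le e^\epsilon$. By Lemma \ref{lem:conc}(ii), the row norms of $N_a$ are subexponential at scale $C/\sqrt m$. Write $N_1^\T N_2$ as a sum over rows. Lemma \ref{lem:conc}(i) gives
\[
\|N_1^\T N_2\|=O_P\Big(\sqrt{\frac{n\log n}{m^2h}}+\frac{\log^3n}m\Big)=o_P(1).
\]
Also $\E\|N_a^\T\sigma_J\|^2\le Cn/m$. Hence $M_1^\T M_2=|J|n^{-2}\chi\chi^\T+o_P(1)$ in norm. Its leading singular vector is within $o_P(1)$ of $\pm\chi/\|\chi\|$. It follows that $c\sqrt{nh}\le|\chi\cdot u|\le\sqrt{nh}$ with high probability.

The matrix $N_3$ is independent of $u$. Thus $\|N_3u\|_\infty=O_P(\sqrt{\log n/m})$ and $\sigma_J\cdot N_3u=O_P(\sqrt{n/m})$. By the choice of $\kappa$, with high probability no clipping occurs, and $\alpha=v\cdot\sigma/n$ satisfies
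\[
|\alpha|\ge c\kappa\sqrt{h/n}\ge c\min\Big\{\frac{\sqrt{mh/n}}{\log n},1\Big\}.
\]
By Lemma \ref{lem:conc}(ii), the second-round average equals $\alpha\sigma+O_P(\sqrt{\log n/m}+1/n)$, uniformly over coordinates. The error is $o_P(|\alpha|)$, so all signs are correct up to a global flip.

\paragraph{Part (c).} Condition on $\sigma$ with $|\one\cdot\sigma|\le\sqrt n\log n$. For $i\ne i'$,
\[
\E A^{[2]}_{ii'}=\sum_{j\ne i,i'}P_{ij}P_{ji'}\prod_{j'\ne i,i',j}(1-P_{jj'})=\frac{d^2e^{-d}(1+\theta^2\sigma_i\sigma_{i'})+o(1)}n .
\]
The exact value depends only on $(\sigma_i,\sigma_{i'})$. Let $a(v)\in\mathbb R^2$ list the means of $v$ over the two communities. The $i$th coordinate of the round-$t$ average is then
\[
\{B_t\,a(v_{t-1})\}_{\sigma_i}+N_{t,i}.
\]
Here $B_t$ is a deterministic $2\times2$ matrix with $\|B_t\|,\|B_t^{-1}\|\le C$, and $N_{t,i}$ has mean $O(1/n)$ given the past.

Each coordinate of $A^{[2]}v_{t-1}$ is bounded by the corresponding degree. So Lemma \ref{lem:conc}(ii) gives
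\[
\|N_t\|_\infty=O_P\big(\sqrt{\log n/(m\be^2)}+1/n\big)=o_P(n^{-1/(2r)}).
\]
One edge changes a community sum of $A^{[2]}v_{t-1}$ by at most $4$. Its variance is $O(n)$ by the Efron--Stein inequality. Including the Laplace noise,
\[
a(N_t)=O_P\big((nm\be^2)^{-1/2}+1/n\big)=o_P(n^{-1/2}).
\]
By induction, with high probability no clipping occurs for $t<r$, and
\[
a(v_t)=n^{t/(2r)}\{B_t\cdots B_1a(v_0)+o_P(n^{-1/2})\}.
\]
Thus $v_{r,i}=\{B_r\cdots B_1\sqrt n\,a(v_0)\}_{\sigma_i}+o_P(1)$, uniformly in $i$. The vector $\sqrt n\,a(v_0)$ is asymptotically $N(0,2I)$. The two community values are therefore separated by an amount that is bounded away from zero in probability. The largest gap splits the communities exactly, with high probability. \QED

\subsection{Proof of Theorem \ref{thm:super}}

\paragraph{Step 1: $\log Z(0)\ge\eta n$ with high probability.} The expectation $\E\log Z(0)$ is the relative entropy of $G$ with respect to the product of the laws $Q$. Order the pairs $i<j$ first by $j$ and then by $i$. Given the earlier pairs, $G_{ij}$ has $Q$-density $1+w_{ij}\mu_{ij}$, where $\mu_{ij}$ is the conditional mean of $\sigma_i\sigma_j$. Since $(1+x)\log(1+x)\ge x+x^2/3$ on $[-1,1]$, the chain rule gives
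\[
\E\log Z(0)\ge\frac{\lambda'}{3n}\sum_{i<j}\E\mu_{ij}^2 .
\]

Let $i\ge(1-c_0/4)n$ and $N=i+1$. The earlier pairs include all other pairs within $\{1,\dots,i,j\}$, and $\tilde\lambda:=\lambda'N/n\ge1+c_0/4$. Let $F$ be the sum of $w^P$ over the paths of length $\ell=\lceil\log^2n\rceil$ from $i$ to $j$ in this set. Then $\E[\sigma_i\sigma_jF]=(1-o(1))\tilde\lambda^\ell/N$. Two such paths either coincide or form a union with a cycle. By symmetry over the endpoints and Lemma \ref{lem:count},
\[
N(N-1)\,\E F^2\le(\log n)^C(n\tilde\lambda^\ell+\tilde\lambda^{2\ell})\le2(\log n)^C\tilde\lambda^{2\ell}.
\]
Hence $\E\mu_{ij}^2\ge(\E[\sigma_i\sigma_jF])^2/\E F^2\ge(\log n)^{-C}$. For large $C_1$, we get $\E\log Z(0)\ge2\eta n$.

Generate $G$ from $\sigma$ and independent uniform variables, one for each entry. Resampling a uniform variable changes a pair with probability $O(1/n)$. Resampling a label changes $O(1)$ pairs in mean square. Each changed pair moves $\log Z(0)$ by $O(1)$. So the Efron--Stein inequality gives $\operatorname{Var}\log Z(0)=O(n)$, and the claim follows.

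\paragraph{Step 2: each message is correlated with $\sigma$.} Split $Z=Z_++Z_-+Z_0$ according to whether $v\cdot\sigma$ exceeds $\eta n$, is below $-\eta n$, or neither. We have
\[
\E[L_v\mid\sigma]=\prod_{i<j}\Big(1+\frac{\lambda'}nv_iv_j\sigma_i\sigma_j\Big)\le e^{\lambda'(v\cdot\sigma)^2/(2n)}.
\]
So $Z_0(0)\le e^{\eta n/2}$ with high probability. Fix $(\sigma,G)$ satisfying this bound and that of Step 1.

By the symmetry $v\mapsto-v$, we have $1\le Z(y)/Z(0)\le e^{\eta\sqrt n\|y\|/10}$. Gaussian tail bounds then give $\|y\|\le3\sqrt n$ with high probability. For such $y$ we have $Z_0(y)\le e^{4\eta n/5}\le Z(y)/3$. So $Z_\pm(y)\ge Z(y)/3$ for one choice of sign.

Put $b=a\eta^2\sqrt n/10$, which is at least $n^{1/6-o(1)}$. Shifting $y$ by $\pm b\sigma/\sqrt n$ multiplies that $Z_\pm$ by at least $e^{b^2/a}$. If also $|y\cdot\sigma|\le b\sqrt n/4$, the shift multiplies the density of $y$ by at least
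\[
\tfrac13\,e^{b^2}e^{-b^2/2-b^2/4}=\tfrac13\,e^{b^2/4}.
\]
Such $y$ therefore have total probability at most $6e^{-b^2/4}$. Let $\bar\sigma$ be the normalized projection of $\sigma$ onto $\one^\perp$. Since $\one\cdot\sigma=O_P(\sqrt n)$, we conclude that $|\bar y_k\cdot\bar\sigma|\ge ca\eta^2$ with probability $1-o(1)$, uniformly in $k$.

\paragraph{Step 3: aggregation.} Let $M=m^{-1}\sum_k\bar y_k\bar y_k^\T$ and $\alpha=\bar\sigma^\T\E[M\mid\sigma]\bar\sigma$. By Step 2 and Markov's inequality, $\alpha\ge ca^2\eta^4\gg1/n$ with high probability. The matrix $\E[M\mid\sigma]$ is positive semidefinite, has trace one, annihilates $\one$, and commutes with permutations within communities. Thus it equals $\alpha\bar\sigma\bar\sigma^\T$ up to a matrix of norm $O(1/n)$. The messages are independent given $\sigma$, so Lemma \ref{lem:conc}(i) gives
\[
\|M-\E[M\mid\sigma]\|=O_P\big(\sqrt{\alpha\log n/m}+\log n/m\big).
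\]
This is $o_P(\alpha)$ because $m\alpha\ge c\log^2n$. The Davis--Kahan theorem completes the proof. \QED

\subsection{Proof of Corollary \ref{cor}}

Suppose $m\le n^{-\delta}m^*$. In the subcritical case, for $1\le t\le r$,
\[
e^\epsilon(m\be^2)^t\le n^{-\delta}e^\epsilon(ne^{-\epsilon})^{t/r}\le n^{1-\delta}.
\]
In the supercritical case, $m\be^2\le n^{-\delta}$. Either way, Theorem \ref{thm:lower} gives $I(\sigma;T)=o(n)$. For fixed $v\in\{\pm1\}^n$ we have $\E e^{(v\cdot\sigma)^2/(4n)}\le\sqrt2$. The variational formula for relative entropy then yields
\[
\E(\hat\sigma\cdot\sigma)^2\le4n\{I(\sigma;T)+1\}=o(n^2).
\]
This proves (a). Part (b) follows from Theorems \ref{thm:privacy}, \ref{thm:upper} and \ref{thm:super}. \QED

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[Unions of paths]\label{lem:count}
Fix $q$. Let $\ell=\lceil\log^2n\rceil$, $x_{ij}=w_{ij}\sigma_i\sigma_j$ and $n/2\le N\le n$. Consider the tuples $(P_1,\dots,P_q)$ of paths on $N$ given nodes, each with at most $\ell$ edges, whose union is connected and has $e$ edges. Then
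\[
\sum\big|\E[x^{P_1}\cdots x^{P_q}]\big|\le n\,(\lambda'N/n)^e(\log n)^{C_q}.
\]
The leading factor $n$ can be omitted if the sum is restricted to unions that contain a cycle. Both bounds remain true if at most two of the paths are single edges whose factor $x$ is replaced by $x/(1+x)$.
\end{lemma}

\noindent\emph{Proof.} Let the union have cycle rank $g$, so that it has $e+1-g$ nodes. Every leaf is one of the $2q$ endpoints. A spanning tree therefore has at most $2q+2g$ leaves. It can be built from one node by attaching that many paths, each specified by a point of attachment and a length. The $g$ remaining edges and the endpoints are specified by $2g+2q$ further nodes. So there are at most $(e+1)^{6q+6g}$ shapes, each with at most $N^{e+1-g}$ labelings. Two paths with the same endpoints differ by an element of the cycle space. Hence there are at most $2^{qg}$ tuples with a given union and given endpoints.

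Given $\sigma$, the variables $x_{ij}$ are independent. By \eqref{wfacts}, $\E[x_{ij}\mid\sigma]=\lambda'/n$. For $a\ge2$,
\[
|\E[x_{ij}^a\mid\sigma]|\le\E[x_{ij}^2\mid\sigma]=\frac{\lambda'}n(1+\theta'\sigma_i\sigma_j),\qquad\theta'=\frac{\E_Qw^3}{\E_Qw^2}\in[-1,1].
\]
Bound the factor $1+\theta'\sigma_i\sigma_j$ by $2$ off the spanning tree. On the tree, the signs $\sigma_i\sigma_j$ are independent and uniform. So each tuple contributes at most $2^g(\lambda'/n)^e$. An edge with a modified factor has conditional absolute mean at most $C/n\le C'\lambda'/n$, which costs only a constant.

Since $e\le q\ell$, the tuples of cycle rank $g$ contribute at most $N^{1-g}(\lambda'N/n)^e(\log n)^{C_q(1+g)}$. Sum over $g\ge0$ or over $g\ge1$. \QED

\begin{lemma}[Gaussian channel]\label{lem:channel}
Let $\pi$ be a law on $\{\pm1\}^n$. Let $\mu_\pi(y)$ and $C_\pi(y)$ be the mean and covariance of the law proportional to $\pi(v)e^{y\cdot v}$. Let $Y_t=t\sigma+B_t$ with $\sigma\sim\pi$. Then:
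\begin{enumerate}
\item[(i)] $Y$ has the law of the unique solution of $dY=\mu_\pi(Y)\,dt+dB$ with $Y_0=0$.
\item[(ii)] $\int_0^\infty\E\|C_\pi(Y_t)\|_F^2\,dt\le n$.
\item[(iii)] For any law $\pi'$, $\int_0^\infty\E\|\mu_\pi(Y_t)-\mu_{\pi'}(Y_t)\|^2\,dt\le2\KL(\pi\,\|\,\pi')$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Part (i) and the equation $d\mu_\pi(Y_t)=C_\pi(Y_t)\,dB_t$ are the standard filtering identities; see \citet{em}. It\^o's isometry gives (ii). By Girsanov's theorem, half the integral in (iii) over any finite interval is the relative entropy between the path laws under $\pi$ and $\pi'$. Data processing then gives (iii). \QED

\begin{lemma}[Concentration]\label{lem:conc}
\
\begin{enumerate}
\item[(i)] \citep{tropp} Let $Z_a$ be independent centered matrices with dimensions at most $n$. Put $v=\max\{\|\sum_a\E Z_aZ_a^\T\|,\|\sum_a\E Z_a^\T Z_a\|\}$. Then
\[
\E\Big\|\sum_aZ_a\Big\|\le C\sqrt{v\log n}+C\big(\E\max_a\|Z_a\|^2\big)^{1/2}\log n .
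\]
\item[(ii)] \citep{ps} Let $\xi_1,\dots,\xi_m$ be independent centered Euclidean vectors with $\E e^{\|\xi_a\|/b}\le2$. Then, for $x>0$,
\[
\PP\Big\{\Big\|\frac1m\sum_a\xi_a\Big\|>Cb\Big(\sqrt{\frac xm}+\frac xm\Big)\Big\}\le2e^{-x}.
\]
\end{enumerate}
\end{lemma}

\end{document}
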